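\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\title{Stochastic Comparison of Discriminatory Processor Sharing Policies with Any Number of Exponential Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Discriminatory Processor Sharing (DPS) policy divides a server among jobs in proportion to class weights. Kim and Kim conjectured that, with Poisson arrivals and exponential job sizes, the expected sojourn time decreases when weights that favour the shorter classes are made steeper. We compare the queue length distributions, for any number of classes.

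In the setting of the conjecture, the stationary number of jobs decreases in the Laplace transform order. So do the vectors of partial sums of the class queue lengths and of the class workloads. The conjecture follows, with no separation condition on the means.

When the classes have a common service rate and the class labels are i.i.d., we obtain more. In an initially empty system the partial sums of the queue lengths decrease in the usual multivariate stochastic order, at every time and for every arrival process. With any three distinct service rates this comparison at fixed times can fail, even for the mean number of jobs.
\end{abstract}

\noindent\textbf{Key-words:} Discriminatory Processor Sharing, stochastic order, Laplace transform order, $c\mu$-rule, general arrivals.

\section{Introduction}

In the Discriminatory Processor Sharing (DPS) model of Kleinrock \cite{Kle67}, jobs of $M$ classes are served at the same time by one server. Class $k$ has a weight $g_k>0$, and each job receives a share of the capacity proportional to its weight. The model describes weighted round-robin scheduling and unequal bandwidth sharing between flows; see the survey \cite{AAA06}.

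The weights are the only control in the system, so one wants to know what happens when they are changed. For exponential job sizes the optimal policy is the strict priority given by the $c\mu$-rule, and it is natural to expect every step towards this rule to help. With three or more classes this is not evident. If class~1 is accelerated, a class~3 job which arrives later tends to meet a class~2 job instead of a class~1 job. It then obtains a larger share of the server, at the expense of the classes that we wanted to favour.

Most known comparisons concern expectations. Fayolle, Mitrani and Iasnogorodski \cite{FMI80} found linear equations for the expected sojourn times. Rege and Sengupta \cite{RS96} found a partial differential equation for the generating function of the queue lengths and used it to compute moments. Weight selection was studied by Avrachenkov et al.\ \cite{AABN} and by Kim and Kim \cite{KK06}. The latter proved that weights favouring the shorter classes give an expected sojourn time no larger than that of Processor Sharing, and conjectured that the improvement is monotone. Osipova \cite{Osi08} proved the conjecture for classes whose means are sufficiently far apart. Her condition becomes more restrictive as the load grows.

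Comparisons of distributions are known in two situations. Verloop, Ayesta and Borst \cite{VAB10} compare two DPS policies along sample paths, for general arrivals, when there are two classes. Verloop, Ayesta and N\'u\~nez-Queija \cite{VAN11} treat any number of classes in the heavy-traffic limit, where the scaled queue length vector is one-dimensional.

We prove two comparisons of distributions for exponential job sizes and any number of classes, with no limiting regime.
\begin{itemize}
\item For Poisson arrivals and weights ordered as the service rates, steeper weights decrease the stationary number of jobs in the Laplace transform order (Theorem~\ref{th:laplace}). The conjecture of Kim and Kim is the first-order term of this inequality.
\item For a common service rate, i.i.d.\ class labels and an empty initial state, steeper weights decrease the vector $(N_1,N_1+N_2,\ldots)$ of cumulative queue lengths in the usual stochastic order (Theorem~\ref{th:strong}). This holds at every time. The arrivals may be dependent, time-varying or in batches, and the system may be overloaded.
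\end{itemize}
The second result cannot be proved by giving the two systems the same sequence of labelled arrivals and departure epochs, because the order can be reversed conditionally on that sequence.

The proof in \cite{Osi08} shows that an auxiliary vector is nonincreasing, and this is where the condition on the means enters. Both of our proofs use a weaker property: each coordinate is at least a weighted average of the later ones. The dynamics preserve this property, and it is enough for the comparison.

Section~\ref{sec:prev} describes the model and the problem. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:ex} gives two examples which show their limits. Two technical lemmas are proved in the Appendix.

\section{Previous results and problem formulation}\label{sec:prev}

Jobs of class $k=1,\ldots,M$ have independent exponential sizes with mean $1/\mu_k$, where
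\begin{equation}\label{eq:mu}
\mu_1\ge\mu_2\ge\cdots\ge\mu_M>0 .
\end{equation}
In state $n=(n_1,\ldots,n_M)\ne0$ each class $k$ job is served at rate $g_k/(g\cdot n)$, where $g\cdot n=\sum_jg_jn_j$. We write $N_k^{g}$ for the number of class $k$ jobs, $|N^g|=\sum_kN^g_k$ for the total number, and $U_k^g$ for the remaining work of class $k$. Without a time argument these are stationary variables. When the classes arrive as independent Poisson processes with rates $\lambda_k>0$, we put $\rho_k=\lambda_k/\mu_k$ and $\rho=\sum_k\rho_k$, and $\overline T(g)$ denotes the expected sojourn time.

Let $G=\{g: g_1\ge\cdots\ge g_M>0\}$. We say that $\alpha$ is \emph{steeper} than $\beta$ if
\begin{equation}\label{eq:steep}
\alpha,\beta\in G,\qquad \frac{\alpha_{k+1}}{\alpha_k}\le\frac{\beta_{k+1}}{\beta_k},\quad k=1,\ldots,M-1 .
\end{equation}
The conjecture of \cite{KK06} is that, for Poisson arrivals with $\rho<1$, conditions (\ref{eq:mu}) and (\ref{eq:steep}) imply $\overline T(\alpha)\le\overline T(\beta)$. It is proved in \cite{Osi08} under the additional condition $\mu_{k+1}/\mu_k\le1-\rho$ for all $k$.

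We ask whether (\ref{eq:steep}) orders the distributions of the queue lengths, and whether Poisson arrivals are needed. We use two orders on nonnegative random vectors \cite{SS07}. A vector $X$ is smaller than $Y$ in the \emph{usual stochastic order} if $\E f(X)\le\E f(Y)$ for all bounded nondecreasing $f$. By Strassen's theorem this means that the vectors can be coupled so that $X\le Y$ in every coordinate. It is smaller in the \emph{Laplace transform order} if $\E e^{-s\cdot X}\ge\E e^{-s\cdot Y}$ for all $s\ge0$. The first order implies the second, and the second implies the order of the means.

\section{Queue length monotonicity}\label{sec:main}

Let $P^g(z)=\E\prod_k z_k^{N_k^g}$ be the stationary generating function.

\begin{Theorem}\label{th:laplace}
Let the arrivals be Poisson with $\rho<1$, let (\ref{eq:mu}) hold, and let $\alpha$ be steeper than $\beta$. Then
\[
P^\alpha(z)\ge P^\beta(z)
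\]
for every $z\in(0,1]^M$ such that
\begin{equation}\label{eq:z}
\mu_1(1/z_1-1)\ge\mu_2(1/z_2-1)\ge\cdots\ge\mu_M(1/z_M-1).
\end{equation}
\end{Theorem}

\begin{Corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:laplace} the following hold.
\begin{itemize}
\item[(a)] The vectors $(\sum_{k\le r}N_k)_{r\le M}$ and $(\sum_{k\le r}U_k)_{r\le M}$ are each smaller under $\alpha$ than under $\beta$ in the Laplace transform order.
\item[(b)] $\E\varphi(|N^\alpha|)\le\E\varphi(|N^\beta|)$ for every Bernstein function $\varphi$, for example $\log(1+x)$ or $x^p$ with $0<p\le1$.
\item[(c)] $\sum_kc_k\E N_k^\alpha\le\sum_kc_k\E N_k^\beta$ whenever $c_1\mu_1\ge\cdots\ge c_M\mu_M\ge0$. In particular $\overline T(\alpha)\le\overline T(\beta)$.
\end{itemize}
\end{Corollary}

\begin{proof}
Let $s_1\ge\cdots\ge s_M\ge0$. Both $z_k=e^{-s_k}$ and $z_k=\mu_k/(\mu_k+s_k)$ satisfy (\ref{eq:z}). They give $P^g(z)=\E e^{-s\cdot N^g}$ and $P^g(z)=\E e^{-s\cdot U^g}$ respectively, which proves (a). For (c), take $s_k=\varepsilon c_k\mu_k$ in the second choice and differentiate at $\varepsilon=0$. The statement on $\overline T$ is the case $c_k=1$, by Little's law. Finally, a Bernstein function is a nonnegative mixture of $1$, $x$ and the functions $1-e^{-sx}$, which gives (b).
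\end{proof}

\begin{Theorem}\label{th:strong}
Let $\mu_1=\cdots=\mu_M$, and let the system be initially empty. Let the arrival epochs form an arbitrary random sequence, with finitely many in each bounded interval. Let the class labels be i.i.d., and let the epochs, the labels and the job sizes be independent of one another. If $\alpha$ is steeper than $\beta$, then for every $t\ge0$ the vectors $N^\alpha(t)$ and $N^\beta(t)$ can be coupled so that
\begin{equation}\label{eq:strong}
N_1^\alpha(t)+\cdots+N_r^\alpha(t)\le N_1^\beta(t)+\cdots+N_r^\beta(t),\qquad r=1,\ldots,M .
\end{equation}
\end{Theorem}

\begin{Remark}
Thus, for costs $c_1\ge\cdots\ge c_M\ge0$, every tail probability of the holding cost $\sum_kc_kN_k(t)$ decreases as the weights move towards the $c\mu$-rule. The order passes to the limiting distributions when they exist. The coupling may depend on $t$.
\end{Remark}

\begin{Remark}\label{rem:dros}
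Consider instead discriminatory random order of service \cite{HW97}: service is nonpreemptive, and a free server chooses a waiting job with probability proportional to its weight. Then (\ref{eq:strong}) holds for the numbers of waiting jobs, with any number of servers and i.i.d.\ service times of any distribution common to all classes. The other assumptions are those of Theorem~\ref{th:strong}. The proof is at the end of Section~\ref{sec:proof2}.
\end{Remark}

Both proofs evaluate the value function of one policy along the evolution of the other. This is the usual Markov reward method, see for example \cite{WD91}. The resulting differences are not of one sign in every state, and the following lemma controls their averages.

\subsection{Vectors which decrease on average}

For a positive vector $w$ and $y\in\mathbb R^M$ define
\[
w_{\ge r}=\sum_{j\ge r}w_j,\qquad \bar y_r=\frac1{w_{\ge r}}\sum_{j\ge r}w_jy_j,\qquad
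\cH(w)=\{y:\ y_i\ge\bar y_{i+1}\text{ for all }i<M\}.
\]
The set $\cH(w)$ is a closed convex cone which contains the nonincreasing vectors. Since
\begin{equation}\label{eq:tail}
\bar y_i-\bar y_{i+1}=\frac{w_i}{w_{\ge i}}\,(y_i-\bar y_{i+1}),
\end{equation}
we have $y\in\cH(w)$ exactly when $\bar y_1\ge\cdots\ge\bar y_M$. For positive $y$ this is the hazard rate order between the distributions proportional to $wy$ and $w$, whereas monotonicity of $y$ is the likelihood ratio order \cite{SS07}. Products of vectors are taken coordinatewise.

We call a matrix $m$ \emph{increasing} if it is symmetric, nonnegative, and nondecreasing in each index.

\begin{Lemma}\label{lem:cone}
Let $y\in\cH(w)$.
\begin{itemize}
\item[(a)] If $m$ is an increasing matrix and $h$ is a nonincreasing vector, then
\[
\sum_{i,j}h_iw_iw_jm_{ij}(y_i-y_j)\ge0 .
\]
\item[(b)] If $e$ is positive and nondecreasing, then the vector $y'_i=e_i\sum_jw_je_j(y_i-y_j)$ belongs to $\cH(w)$.
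\end{itemize}
\end{Lemma}

\begin{proof}
We have $y_i\ge\bar y_l$ for all $l>i$. If $u$ is nonnegative and nondecreasing, then $u_j1_{\{j>r\}}$ is a nonnegative combination of the indicators $1_{\{j\ge l\}}$ with $l>r$. Hence
\begin{equation}\label{eq:abel}
\sum_{j>r}w_ju_j(y_i-y_j)\ge0,\qquad i\le r .
\end{equation}

(a) For constant $h$ the sum is zero by antisymmetry. So it suffices to take $h_i=1_{\{i\le r\}}$. The terms with $i,j\le r$ cancel. For each $i\le r$, apply (\ref{eq:abel}) with $u_j=m_{ij}$ to the remaining terms.

(b) By (\ref{eq:abel}) with $u=e$ and $r=i$, we have $y\in\cH(we)$. Let $\hat y_r$ be the tail averages of $y$ with weights $we$. Then $\hat y_{i+1}\le\hat y_1$ and $\hat y_{i+1}\le y_i$. Up to a common positive factor, which we drop, $y'_i=e_i(y_i-\hat y_1)$. Therefore
\[
\sum_{j>i}w_jy'_j=(\hat y_{i+1}-\hat y_1)\sum_{j>i}w_je_j
\le(\hat y_{i+1}-\hat y_1)\,e_i\sum_{j>i}w_j\le y'_i\sum_{j>i}w_j .\qedhere
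\]
\end{proof}

The map in (b) does not preserve monotonicity: if $y=(1,1,0)$ and $e_1<e_2$, then $y'_1<y'_2$.

\subsection{Proof of Theorem~\ref{th:laplace}}\label{sec:proof1}

Let $\pi^g$ be the stationary distribution, so that $\pi^g(0)=1-\rho$. Write $x^n=\prod_kx_k^{n_k}$ and, following \cite{RS96}, put
\[
R^g(x)=\sum_{n\ne0}\frac{\pi^g(n)}{g\cdot n}\,x^n .
\]
The law of the total workload does not depend on $g$ and has all moments. The conditional mean of the workload given $N^g$ is $\sum_kN^g_k/\mu_k$. By Jensen's inequality each moment of $|N^g|$ is bounded uniformly in $g$. In particular $P^g$ and $R^g$ are smooth on $[0,1]^M$.

For $x\in(0,1]^M$ define
\[
\Lambda(x)=\sum_k\lambda_k(1-x_k),\qquad \theta_k(x)=\mu_k(1/x_k-1)-\Lambda(x).
\]
The generator $\cL^\gamma$ of the queue with weights $\gamma$ acts on the function $n\mapsto x^n$ by
\begin{equation}\label{eq:gen}
\cL^\gamma x^n=\frac{x^n}{\gamma\cdot n}\sum_k\gamma_kn_k\theta_k(x),\qquad n\ne0,
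\end{equation}
and gives $-\Lambda(x)$ at $n=0$.

Fix positive weights $g$ and a point $z\in(0,1]^M$. Let $F(t)$ solve
\begin{equation}\label{eq:F}
\dot F_k=g_kF_k\theta_k(F)=g_k\bigl(\mu_k(1-F_k)-\Lambda(F)F_k\bigr),\qquad F(0)=z .
\end{equation}
This is the backward equation of the branching process obtained from the queue by a time change, as in Grishechkin \cite{Gri92}. The solution stays in $(0,1]^M$. From now on $\Lambda$ and $\theta_k$ without an argument are evaluated at $F(t)$. We put
\[
a_k=\mu_kg_k,\qquad b_k=a_k/F_k,\qquad d_k=g_k(\mu_k+\Lambda),\qquad w_k=\lambda_kg_kF_k .
\]
Differentiation shows that $\theta$ solves the linear system
\begin{equation}\label{eq:lin}
\dot\eta_k=-b_k\eta_k+\sum_jw_j\eta_j .
\end{equation}
Let $\eta$ denote the solution with $\eta(0)=(1,\ldots,1)$. It is positive. Define
\[
v_k=w_k\eta_k,\qquad S=\sum_kv_k,\qquad y_k=\frac{\theta_k}{\eta_k},\qquad
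m_{ij}=\frac{\partial_i\partial_jR^g(F)}{\lambda_i\lambda_j}.
\]
Since $\dot w_k=g_k\theta_kw_k=(b_k-d_k)w_k$, we have
\begin{equation}\label{eq:v}
\dot v_k=-d_kv_k+w_kS .
\end{equation}
Also $d_k\ge a_k$ and $w_k/a_k=\rho_kF_k\le\rho_k$. So (\ref{eq:F}) and (\ref{eq:v}) give
\[
\frac{d}{dt}\sum_k\frac{\lambda_k(1-F_k)}{a_k}\le-(1-\rho)\Lambda,\qquad
\frac{d}{dt}\sum_k\frac{v_k}{a_k}\le-(1-\rho)S .
\]
Hence $1-F_k$, $\theta_k$, $v_k$ and $\eta_k$ tend to zero exponentially fast.

\begin{Lemma}\label{lem:der}
The function $g\mapsto P^g(z)$ is differentiable, and for every vector $h$
\begin{equation}\label{eq:der}
\sum_ih_ig_i\frac{\partial P^g(z)}{\partial g_i}
=\int_0^\infty\sum_{i,j}h_iv_iv_jm_{ij}(y_i-y_j)\,dt .
\end{equation}
\end{Lemma}

\begin{proof}
Let $H=\sum_jg_jn_j\eta_j$ and $\Theta=\sum_jg_jn_j\theta_j$, and define $V(n)=\int_0^\infty F^nH\,dt$. We differentiate (\ref{eq:gen}) at $x=F(t)$ in the direction $(g_jF_j\eta_j)_j$. The derivative of $x^n$ is $F^nH$, and that of $\theta_k(x)$ is $\dot\eta_k$, by (\ref{eq:lin}). Thus, for $n\neq0$ and any positive weights $\gamma$,
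\[
\cL^\gamma(F^nH)=\frac{F^n}{\gamma\cdot n}\sum_i\gamma_in_i(\theta_iH+\dot\eta_i).
\]
We have $F^n\dot\eta_i=\frac d{dt}(F^n\eta_i)-F^n\Theta\eta_i$. Integration in $t$ gives
\[
\cL^\gamma V(n)=-z^n+\int_0^\infty\frac{F^n}{\gamma\cdot n}\sum_{i,j}\gamma_ig_jn_in_j(\theta_i\eta_j-\theta_j\eta_i)\,dt,\qquad n\ne0 .
\]
At $n=0$ we have $\cL^\gamma V(0)=\int_0^\infty S\,dt$.

The function $V$ grows at most linearly and the transition rates are bounded, so $\sum_n\pi^\gamma(n)\cL^\gamma V(n)=0$. The terms with $i=j$ vanish, and we obtain
\[
P^\gamma(z)=(1-\rho)\Bigl(1+\int_0^\infty S\,dt\Bigr)
+\int_0^\infty\sum_{i,j}\gamma_ig_jF_iF_j\,\partial_i\partial_jR^\gamma(F)\,(\theta_i\eta_j-\theta_j\eta_i)\,dt .
\]
If the factor $\gamma_i$ is replaced by $g_i$, the double sum is zero by antisymmetry. Taking $\gamma=g$ shows that the first term is $P^g(z)$. Therefore
\begin{equation}\label{eq:diff}
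P^\gamma(z)-P^g(z)=\int_0^\infty\sum_{i,j}(\gamma_i-g_i)g_jF_iF_j\,\partial_i\partial_jR^\gamma(F)\,\eta_i\eta_j(y_i-y_j)\,dt .
\end{equation}

The functions $\partial_i\partial_jR^\gamma$ are uniformly bounded for $\gamma$ near $g$, and $\theta_i\eta_j$ is integrable. As (\ref{eq:diff}) holds for every $z\in(0,1]^M$, it follows that $\pi^\gamma\to\pi^g$ when $\gamma\to g$. The uniform moment bounds then give $\partial_i\partial_jR^\gamma\to\partial_i\partial_jR^g$ pointwise. Dominated convergence in (\ref{eq:diff}) proves differentiability and (\ref{eq:der}).
\end{proof}

The next two lemmas are proved in the Appendix.

\begin{Lemma}\label{lem:back}
If $g\in G$ and (\ref{eq:mu}), (\ref{eq:z}) hold, then $y(t)\in\cH(v(t))$ for all $t\ge0$.
\end{Lemma}

\begin{Lemma}\label{lem:forw}
Under the same assumptions, $m(t)$ is an increasing matrix for all $t\ge0$.
\end{Lemma}

Now put $g_k(u)=\beta_k^{1-u}\alpha_k^u$ for $0\le u\le1$. Then $g(u)\in G$ and $g_k'(u)=h_kg_k(u)$, where $h_k=\log(\alpha_k/\beta_k)$ is nonincreasing by (\ref{eq:steep}). By Lemmas~\ref{lem:back}, \ref{lem:forw} and \ref{lem:cone}(a), the integrand in (\ref{eq:der}) is nonnegative. So $P^{g(u)}(z)$ is nondecreasing in $u$, which proves Theorem~\ref{th:laplace}.\qed

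\subsection{Proof of Theorem~\ref{th:strong}}\label{sec:proof2}

We first study a model without time. A \emph{selection scheme} is a fixed finite sequence of insertions and removals, applied to an initially empty set of jobs, in which no removal finds the set empty. An insertion adds a job whose label is $k$ with probability $\nu_k$, independently of the past. We may assume that all $\nu_k>0$. A removal deletes one job, chosen with probability proportional to its weight.

A state is a list of labels $x=(x_1,\ldots,x_n)$, and all functions of states are symmetric. We write $x^p$, $x^{pq}$, $x^{pqr}$ for $x$ with the indicated positions deleted, $x+\ell$ for concatenation, and $g(x)=\sum_pg_{x_p}$. Let
\[
\cD_gV(x)=\frac1{g(x)}\sum_pg_{x_p}V(x^p),\qquad \cI_kV(x)=\E V(x+\ell),
\]
where $\ell$ is a list of $k\ge0$ independent labels with law $\nu$.

\begin{Proposition}\label{prop:urn}
Let $\alpha$ be steeper than $\beta$, and let $f$ be a function of the final state of a selection scheme which is nonincreasing in each label. Then $\E^\alpha f\le\E^\beta f$.
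\end{Proposition}

In this subsection $w_k=\nu_k\alpha_k$. Let $\cK$ be the closed convex cone of antisymmetric matrices generated by
\[
K_{ij}=e_ie_j(y_i-y_j),\qquad y\in\cH(w),\quad e\text{ positive and nondecreasing}.
\]

\begin{Lemma}\label{lem:K}
Let $K\in\cK$.
\begin{itemize}
\item[(a)] $\sum_{i,j}h_iw_iw_jm_{ij}K_{ij}\ge0$ for every increasing matrix $m$ and nonincreasing vector $h$.
\item[(b)] The vector $Kw$ belongs to $\cH(w)$.
\item[(c)] For $u\ge0$, the matrix $K_{ij}/(u+\alpha_i+\alpha_j)$ belongs to $\cK$.
\end{itemize}
\end{Lemma}

\begin{proof}
By linearity and continuity it suffices to consider the generators. Part (a) is Lemma~\ref{lem:cone}(a) for the increasing matrix $e_ie_jm_{ij}$, and part (b) is Lemma~\ref{lem:cone}(b). For (c), write
\[
\frac1{u+\alpha_i+\alpha_j}=\int_0^\infty\exp(-us)\exp(-\alpha_is)\exp(-\alpha_js)\,ds ,
\]
and note that $e_i\exp(-\alpha_is)$ is nondecreasing in $i$.
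\end{proof}

We call a function $V$ on states of size $n-1$ \emph{regular} if there are matrices $K(A)\in\cK$, indexed by the states $A$ of size $n-2$, such that
\begin{equation}\label{eq:reg}
V(x^p)=\cD_\alpha V(x)-\sum_{q\ne p}\alpha_{x_q}K_{x_px_q}(x^{pq})
\end{equation}
for every state $x$ of size $n$ and every position $p$. For $n=1$ the sum is empty and every $V$ is regular.

\begin{Lemma}\label{lem:reg}
A function which is nonincreasing in each label is regular. If $V'$ is regular, then so is $V=\cI_k\cD_\alpha V'$.
\end{Lemma}

\begin{proof}
For the first statement take
\[
K_{ij}(A)=\frac{V(A+i)-V(A+j)}{\alpha(A)+\alpha_i+\alpha_j}.
\]
This matrix is in $\cK$ by Lemma~\ref{lem:K}(c). It satisfies (\ref{eq:reg}) because $K_{x_px_q}(x^{pq})=(V(x^q)-V(x^p))/\alpha(x)$.

For the second statement let $V$ be defined on states of size $n-1$, with $n\ge2$, and let $K'$ be the matrices of $V'$. For states $B$ of size $n-3$ and $A$ of size $n-2$ put
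\[
\bar K(B)=\cI_kK'(B),\qquad Y(A)=k\,\bigl(\cI_{k-1}K'(A)\bigr)w ,
\]
with $Y=0$ if $k=0$. The matrices $\bar K$ are needed only for $n\ge3$. We have $\bar K(B)\in\cK$, and $Y(A)\in\cH(w)$ by Lemma~\ref{lem:K}(b).

Let $x$ have size $n$ and let $p\ne q$. Apply (\ref{eq:reg}) for $V'$ to the deletion of job $q$ from $x^p+\ell$, and average over $\ell$. The $k$ new jobs contribute the term with $Y$:
\[
\cI_kV'(x^{pq})=V(x^p)-\sum_{r\ne p,q}\alpha_{x_r}\bar K_{x_qx_r}(x^{pqr})-Y_{x_q}(x^{pq}).
\]
The left side is symmetric in $p$ and $q$. Hence
\[
V(x^q)-V(x^p)=\sum_{r\ne p,q}\alpha_{x_r}\bigl(\bar K_{x_px_r}-\bar K_{x_qx_r}\bigr)(x^{pqr})+Y_{x_p}(x^{pq})-Y_{x_q}(x^{pq}).
\]
Multiply by $\alpha_{x_q}/\alpha(x)$ and sum over $q\ne p$. The left side becomes $\cD_\alpha V(x)-V(x^p)$. The terms with $\bar K_{x_qx_r}$ cancel by antisymmetry. In the terms with $\bar K_{x_px_r}$ we exchange the names of $q$ and $r$. This gives (\ref{eq:reg}) with
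\[
K_{ij}(A)=\frac{\sum_r\alpha_{A_r}\bar K_{ij}(A^r)+Y_i(A)-Y_j(A)}{\alpha(A)+\alpha_i+\alpha_j}.
\]
The numerator is in $\cK$, so $K(A)\in\cK$ by Lemma~\ref{lem:K}(c).
\end{proof}

\begin{Lemma}\label{lem:dens}
Run a selection scheme with weights $\beta\in G$. At every stage the state, listed in uniformly random order, has a law of the form $\phi(x)\prod_p\nu_{x_p}$, where $\phi$ is symmetric and nondecreasing in each label.
\end{Lemma}

\begin{proof}
Initially $\phi=1$. An insertion into a state of size $n$, and a removal from a state of size $n$, replace $\phi$ respectively by
\[
x\mapsto\frac1{n+1}\sum_p\phi(x^p),\qquad
A\mapsto n\sum_j\nu_j\frac{\beta_j}{\beta(A)+\beta_j}\,\phi(A+j).
\]
Both functions are nondecreasing in each label, since $\beta(A)$ is nonincreasing in each label.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:urn}]
Let there be $L$ removals. Let $V_l$ be the expected value of $f$ under $\alpha$, as a function of the state just after the $l$-th removal. The function $V_L$ has the form $\cI_kf$, so it is nonincreasing in each label. Each $V_{l-1}$ has the form $\cI_k\cD_\alpha V_l$. By Lemma~\ref{lem:reg} all $V_l$ are regular.

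Let $X_l$ be the state just before the $l$-th removal under $\beta$. Changing the weights from $\alpha$ to $\beta$ at one removal after another, starting with the first, we get
\[
\E^\beta f-\E^\alpha f=\sum_{l=1}^L\E\bigl[\cD_\beta V_l(X_l)-\cD_\alpha V_l(X_l)\bigr].
\]
Fix $l$, and let $n$ be the size of $X_l$. If $n=1$ the term is zero. Otherwise, by (\ref{eq:reg}),
\[
\cD_\beta V_l(x)-\cD_\alpha V_l(x)=-\frac1{\beta(x)}\sum_{p\ne q}\beta_{x_p}\alpha_{x_q}K_{x_px_q}(x^{pq}).
\]
With $\phi$ from Lemma~\ref{lem:dens}, the expectation of this expression is
\[
n(n-1)\sum_A\Bigl(\prod_r\nu_{A_r}\Bigr)\sum_{i,j}h_iw_iw_jm_{ij}(A)K_{ij}(A),
\]
where $A$ runs over all lists of $n-2$ labels and
\[
h_i=-\frac{\beta_i}{\alpha_i},\qquad m_{ij}(A)=\frac{\phi(A+i+j)}{\beta(A)+\beta_i+\beta_j}.
\]
The vector $h$ is nonincreasing by (\ref{eq:steep}), and $m(A)$ is an increasing matrix. By Lemma~\ref{lem:K}(a) every inner sum is nonnegative.
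\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strong} and Remark~\ref{rem:dros}]
With a common rate $\mu$, the DPS queue can be constructed from an independent Poisson process of rate $\mu$. At each of its points that finds the system nonempty, one job leaves, chosen with probability proportional to its weight. Condition on this process and on the arrival epochs. The arrivals and departures in $[0,t]$ then form a selection scheme which does not depend on the weights, and the labels are still i.i.d.

A nondecreasing function of $(N_1,N_1+N_2,\ldots)$ is nonincreasing in each label. We apply Proposition~\ref{prop:urn} and remove the conditioning. This gives the usual stochastic order, and hence the coupling (\ref{eq:strong}).

For random order of service, give the $l$-th service time to the $l$-th job that enters service. This does not change the law of the system. Given the arrival epochs and the service times, the entries to and exits from the waiting room again form a selection scheme which does not depend on the weights.
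\end{proof}

\section{Examples}\label{sec:ex}

We first show that Proposition~\ref{prop:urn} needs the averaging over the labels. Insert a class~1 job and a class~2 job, remove one job, insert a class~3 job, and remove one job. With weights $(u,1,1)$ the remaining job is of class~3 with probability
\[
\frac{u}{2(u+1)}+\frac{u}{(u+1)^2}.
\]
So $N_1+N_2=1$ has probability $0.4375$ for $\beta=(3,1,1)$, and the larger probability $0.46$ for the steeper vector $\alpha=(9,1,1)$. No coupling in which the two schemes receive the same labels can therefore give the order.

Next we show that Theorem~\ref{th:strong} does not extend to three distinct rates.

\begin{Proposition}\label{prop:counter}
Let $M=3$ and $\mu_1>\mu_2>\mu_3$, and let the labels be i.i.d.\ with positive probabilities. There are weights $\alpha$ steeper than $\beta$ and times $0<T<t$ with the following property. If the only arrivals to an empty system are two jobs at time $0$ and one at time $T$, then $\E|N^\alpha(t)|>\E|N^\beta(t)|$.
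\end{Proposition}

\begin{proof}
Take $\beta=(1,1,\varepsilon)$ and $\alpha=(2,1,\varepsilon)$. In state $x$ the departure rate is $r_x=\sum_p\mu_{x_p}g_{x_p}/g(x)$. Choose $\varepsilon\in(0,1)$ so small that, under both policies, $r_{13}>(\mu_1+\mu_2)/2$ and $r_x>\mu_2$ for every state of at most three jobs which contains class~1. The rate $r=r_{23}\in(\mu_3,\mu_2)$ is the same under both policies. Let $\Delta$ denote the value under $\alpha$ minus the value under $\beta$. We fix $T$, put $t=T+s$, and let $s\to\infty$.

Condition on the unordered triple of labels. The workload does not depend on the weights, so $\sum_k\Delta\E N_k(t)/\mu_k=0$. By the choice of $\varepsilon$, we have $\E N_1(t)=o(e^{-rs})$. If the triple has no class~1 job, the two policies coincide. If it has class~1 and at most one other class, these two facts give $\Delta\E|N(t)|=o(e^{-rs})$. For the triple $\{1,2,3\}$ they give
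\[
\Delta\E|N(t)|=(1-\mu_3/\mu_2)\,\Delta\E N_2(t)+o(e^{-rs}).
\]

Consider this last triple. Each of the three initial pairs has probability $1/3$. The state $\{2,3\}$ at time $t$ can be reached in two ways: all three jobs are present at $T$ and the class~1 job leaves next, or the class~1 job is the only one to leave before $T$. We use the identities
\[
r_{123}-r=\frac{g_1(\mu_1-r)}{g_1+g_2+g_3},\qquad r_{1j}-\mu_j=\frac{g_1(\mu_1-\mu_j)}{g_1+g_j}.
\]
Integrating over the departure time of the class~1 job, we find that this state has probability $(C+o(1))e^{-rs}$, where
\[
3C=\frac{\mu_1}{\mu_1-r}\bigl(e^{-r_{12}T}+e^{-r_{13}T}+e^{-rT}\bigr)
+\sum_{j=2,3}\frac{\mu_1}{\mu_1-\mu_j}\bigl(e^{-\mu_jT}-e^{-r_{1j}T}\bigr).
\]
The state $\{2\}$ is entered from $\{2,3\}$ at the same rate under both policies, and it is left at rate $\mu_2>r$. So $\E N_2(t)=(\kappa C+o(1))e^{-rs}$, with the same $\kappa>0$ for both policies. Finally,
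\[
3\,\Delta C=\sum_{j=2,3}\Bigl(\frac{\mu_1}{\mu_1-r}-\frac{\mu_1}{\mu_1-\mu_j}\Bigr)\bigl(e^{-r^\alpha_{1j}T}-e^{-r^\beta_{1j}T}\bigr).
\]
The coefficient for $j=2$ is negative, and $r_{12}^\beta=(\mu_1+\mu_2)/2$ is strictly the smallest of the four rates. Hence $\Delta C>0$ for large $T$. For such $T$ and large $s$ we get $\Delta\E|N(t)|>0$.
\end{proof}

\section{Conclusion}

We compared the queue length distributions of two DPS policies with exponential job sizes and any number of classes. For Poisson arrivals and weights ordered as the service rates, steeper weights decrease the stationary number of jobs in the Laplace transform order, at every load $\rho<1$. For a common service rate, i.i.d.\ labels and an empty start, they decrease the cumulative queue lengths in the usual stochastic order, for all arrival processes and at all times.

We have not proved the usual stochastic order for the stationary number of jobs when the service rates differ. Proposition~\ref{prop:counter} shows that, with three distinct rates, it cannot be obtained by a comparison at fixed times conditional on the arrival epochs.

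\section{Appendix}

We use the notation of Section~\ref{sec:proof1} and assume $g\in G$, (\ref{eq:mu}) and (\ref{eq:z}). Then $a_k$, $d_k(t)$ and $\theta_k(0)$ are nonincreasing in $k$. So is $b_k(0)=g_k\bigl(\mu_k+\mu_k(1/z_k-1)\bigr)$. The tail averages $\bar y_r$ are taken with the weights $v(t)$.

\begin{proof}[Proof of Lemma~\ref{lem:back}]
By (\ref{eq:F}), the function $\sigma_k=1/b_k$ satisfies $\dot\sigma_k=1-d_k\sigma_k$. Therefore
\[
\frac d{dt}(\sigma_{k+1}-\sigma_k)=-d_{k+1}(\sigma_{k+1}-\sigma_k)+(d_k-d_{k+1})\sigma_k ,
\]
and $b_k(t)$ is nonincreasing in $k$ for all $t$. In the same way,
\[
\frac d{dt}(\eta_{k+1}-\eta_k)=-b_{k+1}(\eta_{k+1}-\eta_k)+(b_k-b_{k+1})\eta_k
\]
shows that $\eta_k(t)$ is nondecreasing in $k$.

Both $\theta$ and $\eta$ solve (\ref{eq:lin}), and $\sum_jw_j\theta_j=S\bar y_1$. Hence
\[
\dot y_i=\frac S{\eta_i}(\bar y_1-y_i),\qquad \frac d{dt}(v_jy_j)=-d_jv_jy_j+w_jS\bar y_1 .
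\]
Together with (\ref{eq:v}) and a summation by parts, this gives
\begin{align*}
\frac{d\bar y_r}{dt}&=S\frac{w_{\ge r}}{v_{\ge r}}(\bar y_1-\bar y_r)-\frac1{v_{\ge r}}\sum_{j\ge r}d_jv_j(y_j-\bar y_r)\\
&=S\frac{w_{\ge r}}{v_{\ge r}}(\bar y_1-\bar y_r)-\sum_{l>r}(d_{l-1}-d_l)\frac{v_{\ge l}}{v_{\ge r}}(\bar y_r-\bar y_l).
\end{align*}
Put $\Gamma_i=y_i-\bar y_{i+1}$ for $i<M$. Then
\[
\dot\Gamma_i=-\frac S{\eta_i}\Gamma_i
+S\Bigl(\frac1{\eta_i}-\frac{w_{\ge i+1}}{v_{\ge i+1}}\Bigr)(\bar y_1-\bar y_{i+1})
+\sum_{l>i+1}(d_{l-1}-d_l)\frac{v_{\ge l}}{v_{\ge i+1}}(\bar y_{i+1}-\bar y_l).
\]
Since $\eta$ is nondecreasing, $v_{\ge i+1}\ge\eta_iw_{\ge i+1}$. So the coefficients of all the differences of tail averages are nonnegative. By (\ref{eq:tail}), each of these differences is a nonnegative combination of $\Gamma_1,\ldots,\Gamma_{M-1}$.

Thus $\Gamma$ solves a linear system with continuous coefficients which are nonnegative off the diagonal. Such a system preserves nonnegativity. As $y(0)=\theta(0)$ is nonincreasing, $\Gamma(0)\ge0$, and so $\Gamma(t)\ge0$ for all $t$.
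\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forw}]
We write $P$ and $R$ for $P^g$ and $R^g$.

\emph{Step 1: $\Lambda$ is nonincreasing in $t$, and $\theta_k$ changes sign at most once in $k$.} The vector $1/a_k$ is nondecreasing, and $\bar y_r\le\bar y_1$ for all $r$ by Lemma~\ref{lem:back}. Summation by parts gives
\[
\bar y_1\sum_k\frac{v_k}{a_k}\ge\sum_k\frac{v_ky_k}{a_k}=\sum_k\rho_kF_k\theta_k=\Lambda\Bigl(1-\sum_k\rho_kF_k\Bigr)\ge0 .
\]
So $-\dot\Lambda=\sum_kw_k\theta_k=S\bar y_1\ge0$. Solving (\ref{eq:lin}) for $\theta$, we have
\[
\theta_k(t)\exp\Bigl(\int_0^tb_k\Bigr)=\theta_k(0)+\int_0^t\bigl(-\dot\Lambda(s)\bigr)\exp\Bigl(\int_0^sb_k\Bigr)ds .
\]
The right side is nonincreasing in $k$, because $\theta_k(0)$ and $b_k$ are. Hence for each $t$ there is an index $r$ such that $\theta_k\ge0$ for $k<r$ and $\theta_k\le0$ for $k>r$. It follows that
\begin{equation}\label{eq:cross}
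g_k\theta_k\ge g_r\theta_k,\qquad k=1,\ldots,M .
\end{equation}

\emph{Step 2: equations for the derivatives of $R$.} Summing (\ref{eq:gen}) against $\pi^g$ gives the first identity below, which is the equation of \cite{RS96}. The second follows from the definition of $R$:
\begin{equation}\label{eq:pde}
\sum_kg_kx_k\theta_k(x)\,\partial_kR=(1-\rho)\Lambda(x),\qquad P=1-\rho+\sum_kg_kx_k\partial_kR .
\end{equation}
Put $\Pi(t)=P(F(t))$ and $\psi_k(t)=\partial_kR(F(t))/\lambda_k\ge0$. At $x=F(t)$ these identities read
\begin{equation}\label{eq:along}
\sum_kw_k\theta_k\psi_k=(1-\rho)\Lambda,\qquad \Pi=1-\rho+\sum_kw_k\psi_k .
\end{equation}
We have $\partial_i\bigl(g_kx_k\theta_k(x)\bigr)=-g_i(\mu_i+\Lambda(x))1_{\{i=k\}}+\lambda_ig_kx_k$. Differentiating the first identity in (\ref{eq:pde}) and using the second, we get
\[
\sum_kg_kx_k\theta_k(x)\,\partial_k\partial_iR=g_i(\mu_i+\Lambda(x))\,\partial_iR-\lambda_iP .
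\]
We evaluate this identity and its derivative in $x_j$ at $x=F(t)$, using $\partial_iP=g_i\partial_iR+\sum_kg_kx_k\partial_i\partial_kR$. The result is
\begin{align}
\dot\psi_i&=d_i\psi_i-\Pi,\label{eq:psi}\\
\dot m_{ij}&=(d_i+d_j)m_{ij}-g_i\psi_i-g_j\psi_j-\sum_kw_k(m_{ik}+m_{jk}).\label{eq:m}
\end{align}
The functions $\Pi$, $\psi_i$, $m_{ij}$ and their derivatives are bounded. So these equations can be integrated from infinity, with the kernels
\[
Q_i(t,s)=\exp\Bigl(-\int_t^sd_i\Bigr)\le e^{-a_i(s-t)},\qquad s\ge t .
\]
These kernels are nondecreasing in $i$.

\emph{Step 3: $\Pi$ is nondecreasing.} By (\ref{eq:cross}) and (\ref{eq:along}),
\[
\sum_k\dot w_k\psi_k=\sum_kg_k\theta_kw_k\psi_k\ge g_r(1-\rho)\Lambda\ge0 .
\]
Hence $\dot\Pi\ge\sum_kw_k\dot\psi_k$. Differentiating (\ref{eq:psi}) and using $\dot d_k=g_k\dot\Lambda\le0$, we obtain
\[
\dot\psi_k(t)=\int_t^\infty Q_k(t,s)\bigl(\dot\Pi-\dot d_k\psi_k\bigr)(s)\,ds\ge\int_t^\infty Q_k(t,s)\dot\Pi(s)\,ds .
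\]
Let $\delta=\sup_t\max(0,-\dot\Pi(t))$, which is finite. Then $\dot\psi_k\ge-\delta/a_k$, and so $\dot\Pi\ge-\delta\sum_kw_k/a_k\ge-\rho\delta$. Thus $\delta\le\rho\delta$, and $\delta=0$.

\emph{Step 4: $g_k\psi_k(t)$ is nondecreasing in $k$.} By (\ref{eq:psi}),
\[
g_k\psi_k(t)=\int_t^\infty d_k(s)Q_k(t,s)\,\frac{\Pi(s)}{\mu_k+\Lambda(s)}\,ds .
\]
This is the expectation of $\Pi/(\mu_k+\Lambda)$ at a random time after $t$ which has hazard rate $d_k$. That time increases stochastically with $k$. The function $\Pi(s)/(\mu_k+\Lambda(s))$ is nondecreasing in $k$, and it is nondecreasing in $s$ by Steps 1 and 3. The claim follows.

\emph{Step 5: $m(t)$ is an increasing matrix.} By (\ref{eq:m}), $m$ is a fixed point of the map
\[
(\Phi u)_{ij}(t)=\int_t^\infty Q_i(t,s)Q_j(t,s)\Bigl(g_i\psi_i+g_j\psi_j+\sum_kw_k(u_{ik}+u_{jk})\Bigr)(s)\,ds
\]
on bounded continuous functions with values in the symmetric matrices. Give this space the norm
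\[
\|u\|=\sum_{i,j}\rho_i\rho_j(a_i+a_j)\sup_t|u_{ij}(t)| .
\]
Let $\delta_{ij}=\sup_t|u_{ij}(t)-u'_{ij}(t)|$. Since $w_k\le\rho_ka_k$ and $\delta_{ij}=\delta_{ji}$,
\[
\|\Phi u-\Phi u'\|\le\sum_{i,j,k}\rho_i\rho_j\rho_ka_k(\delta_{ik}+\delta_{jk})
=2\rho\sum_{i,k}\rho_i\rho_ka_k\delta_{ik}=\rho\,\|u-u'\| .
\]
So $\Phi$ is a contraction, and $m$ is the limit of its iterates started from zero. By Step 4 and the monotonicity of $Q_i$ in $i$, if $u(t)$ is an increasing matrix for all $t$, then so is $(\Phi u)(t)$. Therefore $m(t)$ is an increasing matrix for all $t$.
\end{proof}

\end{document}
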